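\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\noi}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\title{The core of large Cournot games with logit beliefs:\\ a counting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi Lekeas and Stamatopoulos studied a Cournot market with
identical firms and constant marginal cost in which a deviating coalition holds
logit beliefs over the partitions of the outsiders. Their main result is that,
under linear demand, the core is non-empty when there are enough firms. We give
a short proof that needs no induction and no numerical work. It rests on the
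fact that very few partitions of a large set have few blocks. The same argument
covers the demand $Q=1-p^b$ for every $b>0$. We also give a short proof of their
second result, that first-order dominance of beliefs implies inclusion of cores,
assuming only that marginal revenue falls with the rivals' output rather than
that inverse demand is concave.
\end{abstract}

\noi{\small\emph{Keywords}: Core; Cournot market; externalities; logit beliefs;
set partitions

\vspace{0.2cm}\noi\emph{JEL Classification}: C71, L2}

\section{Introduction}

A cartel of all firms in a market can last only if no group of its members
expects to do better by leaving. What such a group earns depends on the number
of rivals it will face, and so on how the remaining firms regroup. The core of a
Cournot market is therefore defined only after the beliefs of a deviating
coalition have been specified.

The classical specifications are deterministic. The outsiders may try to hurt
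the coalition (Aumann 1959), stay separate (the $\gamma$-core of Chander \&
Tulkens 1997), or stay together (Hart \& Kurz 1983). Rajan (1989) and Zhao
(1999) studied the resulting cores in oligopoly. Lekeas \& Stamatopoulos (2011)
instead let the coalition regard all partitions of the outsiders as equally
likely. Lekeas \& Stamatopoulos (2014), henceforth LS, weighted the partitions
by their profitability, following the logit rule of McKelvey \& Palfrey
(1995).\footnote{Our references to statements and proofs in LS are to the arXiv
text, 1202.3885.} The main result of LS, their Proposition 1, says that under
linear demand the core is non-empty if the number $n$ of firms is sufficiently
large. Their Proposition 2 says that under weakly concave inverse demand the
core can only grow when beliefs shift, in the first-order sense, towards
partitions with more coalitions.

LS argue for the main result through two lemmas on the characteristic function,
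a computer calculation at $n=12$, and an induction on $n$. The induction step
derives the core constraint for $s$ firms out of $n+1$ from the constraint for
$s-1$ firms out of $n$. This does not apply to $s=1$, so the constraint of a
single firm needs a further argument. The 2011 paper uses the same induction.
Probabilistic beliefs in more general symmetric games are treated by
Stamatopoulos (2018) and Lekeas \& Stamatopoulos (2026). The last paper also
proceeds by induction, under a hypothesis on beliefs which makes a coalition's
worth decline fast enough in $n$. For logit beliefs, a fast decline is what has
to be proved.

We prove it directly. A coalition with at least half of the firms never gains by
leaving. A smaller coalition faces many outsiders, and a count of partitions
shows that it is almost sure to meet many rivals. Its worth is then $o(1/n)$,
which is less than the share of a single firm in the monopoly profit. The whole
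proof consists of Lemma 1 and Proposition 1 below.

The ingredients have precedents. The formula for the worth under linear demand
is in Lekeas \& Stamatopoulos (2011). For deterministic beliefs, Lekeas (2012)
and Stamatopoulos (2015) showed that a coalition is deterred once it expects
sufficiently many rival coalitions. That a uniformly random partition of $m$
objects has about $m/\ln m$ blocks is classical (see Harper 1967). We need much
less than this, and obtain it from two standard counting bounds. What we add is
the observation that these crude bounds settle the problem.

The method also gives non-emptiness for large $n$ under every demand $Q=1-p^b$,
a family that LS examined numerically for fifteen values of $b\neq 1$. In the
second part of the paper we shorten the proof of the dominance result, and
replace concavity by the weaker assumption A3 below, which is already part of
the model of LS.

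Section 2 describes the model. Section 3 contains the main proof and its
extension, section 4 deals with dominance, and section 5 concludes. The
Appendix, which the other proofs do not use, shows by hand that the bound
$n\geq 12$ given by LS for linear demand is sufficient.

\section{The model}

The firms in $N=\{1,\dots,n\}$ sell a homogeneous good and have the same
constant marginal cost $c$. The inverse demand $p$ is continuous, and
$0\le c<p(0)$.

\vsp\noi\emph{Assumptions}

\vspace{0.1cm}\noi\emph{A1. For some $Q_0>0$, $p$ is positive on $[0,Q_0)$ and
zero from $Q_0$ on.}

\vspace{0.1cm}\noi\emph{A2. On $[0,Q_0)$, $p$ is twice differentiable and
$p'<0$.}

\vspace{0.1cm}\noi\emph{A3. $p'(Q)+xp''(Q)<0$ whenever $0\le x\le Q<Q_0$.}

\vsp\noi We assume A1 and A2 throughout, and A3 only in section 4. Let
$V=\max_Q\,(p(Q)-c)Q$ be the monopoly profit.

A coalition $S$ with $1\le s<n$ members faces $m=n-s$ outsiders. All that
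matters about their partition is the number $J$ of coalitions in it, so a belief
of $S$ is a distribution of $J$ on $\{1,\dots,m\}$. Let $\Pi_j\in[0,V]$ be the
total profit of $j$ outside coalitions in a Cournot market with $j+1$ players.
The \emph{logit belief} gives each partition with $j$ coalitions the weight
$e^{\Pi_j}$. If $K_{m,j}$ is the number of such partitions, then $J=j$ has
probability
\be\label{logit}
f_m(j)=\frac{e^{\Pi_j}K_{m,j}}{\sum_{i=1}^m e^{\Pi_i}K_{m,i}}.
\ee

\subsection{An example}

For $p=1-Q$ and $c=0$ we have $V=1/4$ and $\Pi_j=j/(j+2)^2$. Three outsiders can
form one, two or three coalitions in $1$, $3$ and $1$ ways. The logit
probabilities are about $0.198$, $0.602$ and $0.200$, close to those obtained by
simply counting partitions. The proof below uses only that the weights lie
between $1$ and $e^V$.

\subsection{The game $(N,v)$}

Coalition $S$ chooses an output $q$ without knowing $J$. When $J=j$, each
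outside coalition produces $y_j$, and total output is $Q_j=q+jy_j$. As in LS,
the outputs are taken to be an interior solution ($q>0$, $y_j>0$, $Q_j<Q_0$) of
the first-order conditions
\begin{align}
p(Q_j)-c+y_j\,p'(Q_j)&=0,\qquad j=1,\dots,m,\label{out}\\
\E\big[p(Q_J)-c+q\,p'(Q_J)\big]&=0,\label{in}
\end{align}
where $\E$ is the expectation under the belief of $S$. The worth of $S$ is
\be\label{worth}
v(S)=q\,\E\big[p(Q_J)-c\big],
\ee
and $v(N)=V$. These are equations (7)--(9) of LS. The definition presupposes a
solution, and our results hold for any solution. For $Q=1-p^b$ and $c=0$ there
is exactly one: (\ref{out}) gives $y_j=b(1-q)/(bj+1)$, and (\ref{in}) then
reduces to a linear equation with a root $q\in(0,1)$.

The core is the set of vectors $x$ with $\sum_{i\in N}x_i=V$ and
$\sum_{i\in S}x_i\ge v(S)$ for every coalition $S$. We write $\C_f$ for the core
under logit beliefs. The equal split of $V$ is in the core if and only if
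\be\label{core}
v(S)\le \frac{s}{n}\,V\qquad\text{whenever } 1\le s<n.
\ee

\section{Results}

We begin with the count.

\vsp\noi\textbf{Lemma 1} \emph{Fix $\alpha>1$. Under logit beliefs,
$\E[J^{-\alpha}]=o(1/m)$ as $m\to\infty$.}

\vspace{0.2cm}\noi\textbf{Proof} Choose $\theta$ with $1/\alpha<\theta<1$. Let
$k=\lceil m^\theta\rceil$, with $m$ so large that $2k\le m$.

At most $k^m$ partitions have $k$ or fewer coalitions, since each of them arises
by giving every outsider one of $k$ labels. There are at least $(2k)^{m-2k}$
partitions in all: put the first $2k$ outsiders in separate coalitions, and let
each of the others join any one of these. All weights lie in $[1,e^V]$, so
$$
\E[J^{-\alpha}]\;\le\; k^{-\alpha}+\Pr(J\le k)\;\le\;
m^{-\alpha\theta}+e^V\,\frac{(2k)^{2k}}{2^m}.
$$
The first term on the right is $o(1/m)$ because $\alpha\theta>1$. The second is
exponentially small because $k\ln(2k)=o(m)$.\qed

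\subsection{The case $b=1$}

The following is the main result of LS, who set $c=0$ for this demand.

\vsp\noi\textbf{Proposition 1} \emph{Let $Q=1-p$ and $c=0$. For all sufficiently
large $n$, the equal split belongs to $\C_f$. In particular
$\C_f\neq\emptyset$.}

\vspace{0.2cm}\noi\textbf{Proof} Here $V=1/4$. Conditions (\ref{out}) and
(\ref{in}) say that $p(Q_j)=y_j=(1-q)/(j+1)$ and $q=\E[p(Q_J)]$. Hence
\be\label{linear}
v(S)=q^2,\qquad q=(1-q)\,\E\Big[\frac1{J+1}\Big].
\ee
Suppose $s\ge n/2$. Since $J\ge1$, (\ref{linear}) gives $q\le 1/3$, and so
$v(S)\le 1/9<1/8\le s/(4n)$.

Suppose $s<n/2$, so that $m>n/2$. By (\ref{linear}) and Lemma 1, once $n$ is
large every such $S$ satisfies
$$
v(S)\le\big(\E[1/J]\big)^2\le\E[J^{-2}]\le\frac1{8m}<\frac{s}{4n}.
$$
Thus (\ref{core}) holds in both cases.\qed

\vsp\noi The gain from leaving a cartel comes from free riding on rivals who
keep restricting their output. Lemma 1 says that a small coalition with logit
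beliefs expects its rivals to be too fragmented for this to pay.

\subsection{The case $b\neq1$}

For non-linear demand we do not need to solve for the outputs. It is enough to
notice that $S$ earns no more, in expectation, than one outside coalition. Cases
(i) and (ii) below together cover the family $Q=1-p^b$ of Anderson \& Engers
(1992), for every $b>0$ and $0\le c<1$.

\vsp\noi\textbf{Proposition 2} \emph{Suppose that (i) $Q=1-p^b$ with $b>0$ and
$c=0$; or (ii) $c>0$; or (iii) $p'$ is bounded on $[0,Q_0)$. For all
sufficiently large $n$, the equal split belongs to $\C_f$.}

\vspace{0.2cm}\noi\textbf{Proof} Put $d_j=-p'(Q_j)>0$. By (\ref{out}), an
outside coalition earns $\pi_j=d_jy_j^2$ when $J=j$. By
(\ref{out})--(\ref{worth}), $v(S)=q\,\E[d_Jy_J]=q^2\,\E[d_J]$. Therefore
\be\label{square}
\E[\pi_J]-v(S)=\E\big[d_J(y_J-q)^2\big]\ge0.
\ee
Industry profit never exceeds $V$, so $2v(S)\le v(S)+\E[J\pi_J]\le V$. This
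gives (\ref{core}) for $s\ge n/2$.

Next, $\pi_j\le Cj^{-\alpha}$ for constants $C$ and $\alpha>1$ that depend only
on $p$ and $c$. To see this, note that $y_j<Q_0/j$. In case (i), $Q_0=1$ and
(\ref{out}) reads $y_j=b(1-Q_j)$, so
$\pi_j=y_j(y_j/b)^{1/b}\le b^{-1/b}j^{-1-1/b}$. In case (ii), $p(Q_j)>c$ keeps
$Q_j$ in the compact interval $[0,p^{-1}(c)]\subset[0,Q_0)$, on which $p'$ is
bounded. So in cases (ii) and (iii) the $d_j$ are bounded by a constant $L$, and
$\pi_j\le LQ_0^2j^{-2}$.

If $s<n/2$ and $n$ is large, (\ref{square}) and Lemma 1 now give
$v(S)\le C\,\E[J^{-\alpha}]\le V/(2m)<sV/n$.\qed

\section{First-order stochastic dominance}

Let $w$ and $z$ be two systems of beliefs, with expectations $\E_w,\E_z$, worths
$v_w,v_z$ and cores $\C_w,\C_z$. We say that $z$ \emph{dominates} $w$ if, for
every coalition and every $k$, the event $J\le k$ is no more likely under $z$
than under $w$. Equivalently, $\E_z[\phi(J)]\le\E_w[\phi(J)]$ for every
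non-increasing $\phi$.

If $p$ is weakly concave on $[0,Q_0)$, then A3 follows from A2. The next result
therefore contains Proposition 2 of LS. The last chain of inequalities in its
proof is theirs. The step before it is a monotone comparison of the kind
familiar from Amir \& Lambson (2000), and replaces their Lemma A2.

\vsp\noi\textbf{Proposition 3} \emph{Assume A3. If $z$ dominates $w$, then
$v_z(S)\le v_w(S)$ for every $S$, and hence $\C_w\subseteq\C_z$.}

\vspace{0.2cm}\noi\textbf{Proof} By A2 and A3, the marginal profit
$M(x,Q)=p(Q)-c+xp'(Q)$ is strictly decreasing in each argument on
$0\le x\le Q<Q_0$. Conditions (\ref{out}) and (\ref{in}) read $M(y_j,Q_j)=0$ and
$\E[M(q,Q_J)]=0$.

Take two zeros $(y,Q)$ and $(\bar y,\bar Q)$ of $M$, where $Q=q+jy$ and
$\bar Q=\bar q+\bar\jmath\,\bar y$. Then
\be\label{mono}
q\le\bar q\ \text{ and }\ j\le\bar\jmath\quad\Longrightarrow\quad
Q\le\bar Q\ \text{ and }\ y\ge\bar y.
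\ee
Indeed, by the monotonicity of $M$, the two conclusions hold or fail together.
They cannot both fail, since $y<\bar y$ would give $Q<\bar Q$.

Fix $S\neq N$ and mark the two solutions by superscripts. By (\ref{mono}),
$Q^z_j$ is non-decreasing in $j$. If $q^w<q^z$, then (\ref{mono}) also gives
$Q^w_j\le Q^z_j$ for all $j$, and we reach the contradiction
$$
0=\E_z[M(q^z,Q^z_J)]\le\E_w[M(q^z,Q^z_J)]<\E_w[M(q^w,Q^w_J)]=0.
$$
So $q^z\le q^w$, and $y^z_j\ge y^w_j$ for all $j$ by (\ref{mono}). The profit
$x\,\E_w[p(x+Jy^w_J)-c]$ is non-decreasing for $0\le x\le q^w$, because its
derivative $\E_w[M(x,x+Jy_J^w)]$ is decreasing and vanishes at $q^w$. Hence
\begin{align*}
v_w(S)&\ge q^z\,\E_w[p(q^z+Jy^w_J)-c]\\
&\ge q^z\,\E_w[p(Q^z_J)-c]\;\ge\; q^z\,\E_z[p(Q^z_J)-c]=v_z(S).
\end{align*}
Since $v_w(N)=v_z(N)=V$, the inclusion follows.\qed

\vsp\noi The two corollaries of LS follow at once. The first combines
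Propositions 2 and 3. The second holds because the belief that $J=m$ for sure,
which defines the $\gamma$-core, dominates every other belief.

\vsp\noi\textbf{Corollary 1} \emph{Assume A3 and one of the conditions
(i)--(iii) of Proposition 2; linear demand is an example. For all sufficiently
large $n$, $\C_z\ne\emptyset$ whenever $z$ dominates the logit beliefs.}

\vsp\noi\textbf{Corollary 2} \emph{Under A3, $\C_f$ is contained in the
$\gamma$-core.}

\section{Conclusions}

The stability of the grand coalition in a large market with logit beliefs comes
from the scarcity of partitions with few blocks. The particular form of the
weights plays no part in the asymptotic argument. Lemma 1, and with it
Propositions 1 and 2, hold with the same proofs whenever the probabilities of
any two partitions differ by at most a fixed factor. This includes the uniform
beliefs of Lekeas \& Stamatopoulos (2011).

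We have not determined the least admissible $n$ as a function of $b$. Markets
with unequal costs, where the identity of the rivals matters as well as their
number, would also be worth examining by this method.

\section*{Appendix}

Here we show that $n\ge12$ suffices in Proposition 1. Throughout, $p=1-Q$, $c=0$
and $\Pi_j=j/(j+2)^2$. Let $B_m=\sum_jK_{m,j}$ be the Bell numbers, with
$B_0=1$, and put
$$
t_m=2+\frac{B_m}{B_{m-1}+B_{m-2}}.
$$

\vsp\noi\textbf{Lemma A1} \emph{Under logit beliefs, $v(S)\le t_m^{-2}$ for
$m\ge3$.}

\vspace{0.2cm}\noi\textbf{Proof} Let $g(j)=e^{\Pi_j}j/(j+1)$. This function is
increasing, as its logarithmic derivative is
$\frac1{j(j+1)}-\frac{j-2}{(j+2)^3}>0$. By (\ref{logit}), (\ref{linear}) and
Chebyshev's sum inequality for the oppositely ordered sequences $g(j)$ and
$1/j$,
$$
\frac1q-2=\frac{\sum_jK_{m,j}\,g(j)}{\sum_jK_{m,j}\,g(j)/j}
\ge\frac{B_m}{\sum_jK_{m,j}/j}.
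$$
Two applications of $K_{m,j}=jK_{m-1,j}+K_{m-1,j-1}$ give
\begin{align*}
\sum_j\frac{K_{m,j}}{j}&=B_{m-1}+\sum_j\frac{K_{m-1,j}}{j+1}\\
&=B_{m-1}+\sum_jK_{m-2,j}\Big(\frac j{j+1}+\frac1{j+2}\Big)\le B_{m-1}+B_{m-2}.
\end{align*}
So $1/q\ge t_m$, and $v(S)=q^2\le t_m^{-2}$.\qed

\begin{table}[h]
\begin{center}\small
\begin{tabular}{|r|r|r||r|r|r|r|}
\hline
$m$&$B_m$&$t_m\ge$&$m$&$B_m$&$t_m\ge$&$2\sqrt{m+1}\le$\\
\hline
5&52&&11&678570&6.94&6.93\\
6&203&&12&4213597&7.30&7.22\\
7&877&5.43&13&27644437&7.65&7.49\\
8&4140&5.83&14&190899322&7.99&7.75\\
9&21147&6.21&15&1382958545&8.32&8.00\\
10&115975&6.58&16&10480142147&8.65&8.25\\
\hline
\end{tabular}
\caption{Bell numbers and bounds for $t_m$.}\label{bell}
\end{center}
\end{table}

\vsp\noi\textbf{Lemma A2} \emph{$t_m\ge2\sqrt{m+1}$ for $m\ge11$.}

\vspace{0.2cm}\noi\textbf{Proof} Table \ref{bell} covers $m\le16$. Let $m\ge17$,
$t=t_m$ and $\rho=B_{m-1}/B_{m-2}$, so that $t-2=(B_m/B_{m-1})/(1+1/\rho)$. The
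ratios $B_i/B_{i-1}$ are non-decreasing in $i\ge1$ (Engel 1994). Hence
$B_m/B_{m-1}\ge\rho$, which gives $t-2>\rho-1$. Also
$$
B_m=\sum_{i=0}^{m-1}\binom{m-1}{i}B_{m-1-i}\ge B_{m-1}(1+1/\rho)^{m-1}.
$$
Together these yield $t-2\ge(1+1/\rho)^{m-2}\ge\big(t/(t-1)\big)^{m-2}>1$. By
the convexity of $1/x$ we have $\ln\frac t{t-1}\ge1/(t-\frac12)$, and therefore
$$
m-2\le(t-\tfrac12)\ln(t-2).
$$
If $t$ were less than $T=2\sqrt{m+1}\ge\sqrt{72}$, it would follow that
$$
D(T):=T^2/4-3-(T-\tfrac12)\ln(T-2)<0.
$$
But $D(\sqrt{72})>15-8\ln6.5>0$, and for $T\ge8$ we have
$D'(T)=T/2-\ln(T-2)-\frac{T-1/2}{T-2}\ge4-\ln6-\frac54>0$. So $t\ge T$.\qed

\vsp\noi\textbf{Proposition A1} \emph{Let $Q=1-p$ and $c=0$. The equal split
belongs to $\C_f$ for every $n\ge12$.}\footnote{We do not claim that 12 is best
possible. LS report from their computations that the core is empty for
$3\le n\le11$, which we neither use nor confirm. For a single firm at $n=11$,
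our evaluation of (\ref{linear}) gives $v\approx0.02262<1/44$, whereas they list
$0.02273$.}

\vspace{0.2cm}\noi\textbf{Proof} If $m\le6$, then $s\ge n/2$ and the first case
in the proof of Proposition 1 applies. If $7\le m\le10$, then $s/n\ge1/6$, and
Lemma A1 with Table \ref{bell} gives $v(S)<1/25<s/(4n)$. If $m\ge11$, the two
lemmas give $v(S)\le1/(4(m+1))\le s/(4n)$, since $s(m+1)\ge s+m=n$.\qed

\section*{References}

\begin{enumerate}[1.]

\item Amir R. and V.E. Lambson (2000) On the effects of entry in Cournot
markets, Review of Economic Studies, 67, 235-254.

\item Anderson S. and M. Engers (1992) Stackelberg versus Cournot oligopoly
equilibrium, International Journal of Industrial Organization, 10, 127-135.

\item Aumann R. (1959) Acceptable points in general cooperative $n$-person
games, Contributions to the Theory of Games IV, Annals of Mathematics Studies
40, Princeton University Press.

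\item Chander P. and H. Tulkens (1997) The core of an economy with multilateral
environmental externalities, International Journal of Game Theory, 26, 379-401.

\item Engel K. (1994) On the average rank of an element in a filter of the
partition lattice, Journal of Combinatorial Theory, Series A, 65, 67-78.

\item Harper L.H. (1967) Stirling behavior is asymptotically normal, Annals of
Mathematical Statistics, 38, 410-414.

\item Hart S. and M. Kurz (1983) Endogenous formation of coalitions,
Econometrica, 51, 1047-1064.

\item Lekeas P.V. (2012) Coalitional beliefs of Cournot network agents,
arXiv:1202.4307.

\item Lekeas P.V. and G. Stamatopoulos (2011) Cooperative oligopoly games: a
probabilistic approach, arXiv:1107.3197.

\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with
boundedly rational firms, Annals of Operations Research, 223, 255-272;
arXiv:1202.3885.

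\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with
probabilistic beliefs, arXiv:2605.01521.

\item McKelvey R. and T.R. Palfrey (1995) Quantal response equilibria for normal
form games, Games and Economic Behavior, 10, 6-38.

\item Rajan R. (1989) Endogenous coalition formation in cooperative oligopolies,
International Economic Review, 30, 863-876.

\item Stamatopoulos G. (2015) The core of aggregative cooperative games with
externalities, B.E. Journal of Theoretical Economics,
doi:10.1515/bejte-2014-0054.

\item Stamatopoulos G. (2018) Cooperative games with externalities and
probabilistic coalitional beliefs, MPRA Paper 92862.

\item Zhao J. (1999) A $\beta$-core existence result and its application to
oligopoly markets, Games and Economic Behavior, 27, 153-168.

\end{enumerate}

\end{document}
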